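\documentclass{autart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{{\mathbb{R}}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\begin{document}

\begin{frontmatter}

\title{The Number of Samples Needed to Capture a Surrounded Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A team of pursuers in the plane must come within distance $\epsilon$ of an equally fast evader, whose exact position it learns only at sampling times of its own choice. We determine, up to constant factors, how many samples a deterministic policy needs from every generic initial configuration that surrounds the evader. The answer is $\Theta(\epsilon^{-1/m})$, where $m=\lfloor\log_2(h+1)\rfloor$ and $h$ is the least number of pursuers on one side of a line through the evader. Periodic sampling needs $\Theta(1/\epsilon)$ samples. From generic configurations, self-triggering therefore saves only a constant factor with up to six pursuers, whereas seven well-placed pursuers need $\Theta(\epsilon^{-1/2})$ samples and fifteen need $\Theta(\epsilon^{-1/3})$. For generic configurations in which $m$ is as large as the team size allows, we also prove that the optimal number of samples has order $(1-\nu)^{-1}\log(1+(1-\nu)\epsilon^{-1/m})$, uniformly over speed ratios $1/2\le\nu<1$. The upper bounds use zero-order hold controls and a time-to-capture bounded independently of $\epsilon$ and $\nu$. The lower bounds allow arbitrary motion between samples, unlimited memory and unlimited time.
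\end{abstract}

\end{frontmatter}

\section{Introduction}\label{se:intro}
In this paper we ask how often a team of pursuers has to look at an evader in order to catch it. A single faster pursuer needs a number of observations that is only logarithmic in the capture radius, but this guarantee deteriorates as its speed advantage vanishes. A team that surrounds the evader needs no speed advantage when it has continuous information. We are interested in how much of this information is necessary, and in how the answer depends on the size and the geometry of the team.

\paragraph*{Literature review:} Two lines of work meet in this problem. The first concerns pursuit with sampled information. \citet{Jac68} noted that a faster pursuer can catch an evader by repeatedly running to its last observed position, and \citet{Mel73} studied minimal sets of observation times. \citet{ANP15a,ANP15b} brought self-triggered control to the problem and made the number of samples a measure of performance. For initial separation $D$, capture radius $\epsilon$ and speed ratio $\nu$ close to one, their bound has order $(1-\nu)^{-3/2}\log(D/\epsilon)$. They also treat measurement errors, and they propose cooperative, team-triggered pursuit as a direction for further work. \citet{Mai23} studies the one-pursuer game with a budget of sensing requests. Running to the last observed position uses at most $\lceil\log(D/\epsilon)/\log(1/\nu)\rceil$ such requests, a bound which again diverges as $\nu\to1$.

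The second line concerns teams with no speed advantage. \citet{Psh76} showed that equally fast pursuers can force point capture exactly when the evader starts in the interior of their convex hull; see~\citep{KR05} for the discrete-time game. \citet{BS11} showed that capture by several pursuers at once is governed by the number of pursuers in each half-space through the evader, that is, by its half-space depth~\citep{Tuk75}; see also~\citep{Gri90} on multiple capture. These strategies use continuous information or one observation per move. Recently, \citet{IK26} proved that the value of a reach-avoid game with a convex target is unchanged if unit-speed pursuers, no slower than the evader, update their headings at intervals shorter than the capture radius. Sampling at that rate for a time of order $D$ takes order $D/\epsilon$ observations. We are not aware of an earlier result that improves this order for equally fast pursuers, or of a polynomial lower bound that covers adaptive sampling times.

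Several ingredients below come from earlier work. Our pursuers use the parallel approach of~\citep{Psh76,BS11}, implemented by following a guide in the manner of~\citet{KS88}. Their formations are a cyclic version of the alternating configurations of~\citet{Gal56}. Evasion close to a straight line by maneuvers on nested scales goes back to~\citet{Che76}. There the evader is faster than the pursuers, whereas ours has to rely on their lack of information.

\paragraph*{Contribution:} Consider $k$ pursuers in the plane that share exact samples and follow a deterministic policy. Suppose that the evader starts inside their convex hull, on no segment joining two of them, with half-space depth $h$. Our main result (Theorem~\ref{thm:equal}) is that for equal speeds the least number of samples that guarantees capture is
\[
\Theta\big((D/\epsilon)^{1/m}\big),\qquad m=\lfloor\log_2(h+1)\rfloor ,
\]
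as $\epsilon\to0$, with constants depending on the initial configuration. In particular, no such team attains the logarithmic count of a faster pursuer, and self-triggering improves the order of periodic sampling exactly when $h\ge3$.

The exponent has a geometric explanation. With about $n$ samples, the team can bring $h$ of its members $n$ times closer to the evader and arrange them around it with depth about $h/2$. This can be repeated until the depth runs out, which happens after $m$ rounds. The main work lies in showing that no policy does better.

We also treat slower evaders, with bounds that are uniform in $\nu\in[1/2,1]$ (Theorem~\ref{thm:uniform}). These bounds match whenever $m$ takes the largest value possible for $k$ pursuers. They then describe the whole transition from logarithmic to polynomial sample counts.

\paragraph*{Organization:} Section~\ref{se:statement} defines the game. Section~\ref{se:policy} designs the team policy and counts its samples. Section~\ref{se:lower} constructs the evader and settles the case of equal speeds, and Section~\ref{se:slower} treats slower evaders. The two evasive maneuvers are derived in the Appendix.

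\paragraph*{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $u\cdot v$ for the inner product, $v^\perp$ for the rotation of $v$ by a right angle, and $s_+=\max\{s,0\}$. Logarithms are natural unless a base is shown.

\section{Problem statement}\label{se:statement}
There are $k\ge3$ pursuers at positions $p_1,\dots,p_k\in\real^2$ and one evader at $e\in\real^2$. Their paths are Lipschitz and satisfy
\[
\|\dot p_i\|\le1,\qquad \|\dot e\|\le\nu,\qquad \tfrac12\le\nu\le1 .
\]
Let $\delta=1-\nu$ and $D=\max_i\|p_i(0)-e(0)\|$. \emph{Capture} occurs as soon as $\|p_i(t)-e(t)\|\le\epsilon$ for some $i$, whether or not $t$ is a sampling time.

The team receives its first sample at $t_0=0$. At time $t_n$ it knows $e(t_0),\dots,e(t_n)$. A \emph{policy} chooses, as a deterministic function of these data, a duration $\tau_n\in(0,\infty]$ and the paths of all pursuers until $t_{n+1}=t_n+\tau_n$. We call this time interval a \emph{step}. The quantity of interest is $N(\nu,\epsilon)$, the least $N$ such that some policy captures every admissible evader path within its first $N$ steps.

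A configuration is \emph{$r$-clear} if the evader is at distance at least $r$ from every segment $[p_i,p_j]$, and hence from every pursuer. It is \emph{generic} if it is $r$-clear for some $r>0$. The \emph{depth} of the initial configuration is
\[
h=\min_{\|u\|=1}\#\{i : u\cdot(p_i(0)-e(0))>0\}.
\]
Thus $h\ge1$ exactly when the evader is in the interior of the convex hull of the pursuers. We set
\begin{equation}\label{eq:m}
m=\lfloor\log_2(h+1)\rfloor,\quad m_k=\lfloor\log_2(k+1)\rfloor-1 .
\end{equation}
A line through the evader and one pursuer shows that $h\le\lfloor(k-1)/2\rfloor$, so $m\le m_k$. For odd $k$, equality holds for a regular $k$-gon centered at the evader. For even $k$, it holds for a regular $(k-1)$-gon with one further pursuer placed generically.

The positive constants $c$, $C$ and $\epsilon_0$ may change from line to line. They depend only on the initial configuration, including $k$, and never on $\nu$ or $\epsilon$. Our bounds are expressed through
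\begin{equation}\label{eq:F}
F_j(\nu,\epsilon)=\frac1\delta\log\Big(1+\delta\,(D/\epsilon)^{1/j}\Big),
\end{equation}
with the limiting value $F_j(1,\epsilon)=(D/\epsilon)^{1/j}$.

\section{Design of the Self-triggered Team Policy}\label{se:policy}
The policy proceeds in stages, each of which replaces the current encirclement by a much smaller one. We first make the notion of encirclement quantitative.

Let $0<\alpha\le1$ and $h\ge 1$. We say that $\ell$ pursuers, with relative positions $x_i=p_i-e$, form an \emph{$(h,\alpha)$-ring of size $R$} if $\alpha R\le\|x_i\|\le R$ for all $i$ and, for every unit vector $u$, at least $h$ indices satisfy
\begin{equation}\label{eq:ring}
u\cdot x_i\ge\alpha\|x_i\| .
\end{equation}
Applying this to $u$ and $-u$ gives $\ell\ge2h$. We number the members of a ring modulo $\ell$ in the cyclic order of their directions. The indices satisfying~\eqref{eq:ring} are then consecutive. By compactness of the unit circle, a generic initial configuration of depth $h\ge1$ is an $(h,\alpha)$-ring of size $D$ for some $\alpha>0$.

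\subsection{Contracting a Ring}
Give each pursuer a target offset from the evader. The evader can prevent some pursuers from reaching their targets, but it has to concede a consecutive block.

\begin{lemma}[Consecutive Arrivals]\label{lem:approach}
Suppose that at a sampling time $\ell$ pursuers form an $(h,\alpha)$-ring of size $R$. Let $w_i\in\real^2$ satisfy $\|w_i\|\le\alpha^2R/3$, and let $0<\eta\le R$. Using at most $6\ell R/(\alpha\eta)$ steps of duration $\eta$, with constant velocities in each step, the team can ensure that
\[
\|p_i-e-w_i\|\le\eta
\]
for some $h$ consecutive indices at the end of the last step.
\end{lemma}
\begin{pf}
Put $r_i^0=\|x_i-w_i\|\le2R$ and $d_i=(x_i-w_i)/r_i^0$. Since $\|w_i\|\le\alpha\|x_i\|/3$, inequality~\eqref{eq:ring} implies $u\cdot d_i\ge\alpha/2$.

Let $e_0,e_1,\dots$ be the samples in this stage. Write $e_{n+1}-e_n=\eta\rho_nu_n$ with $\|u_n\|=1$ and $\rho_n\in[0,1]$, and define guide points $q_i^n$ by
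\begin{align*}
r_i^{n+1}&=\big(r_i^n-\eta\,(u_n\cdot d_i)_+\big)_+,\\
q_i^n&=e_n+w_i+r_i^nd_i .
\end{align*}
Then $q_i^{n+1}-q_i^n=\eta(\rho_nu_n-bd_i)$ with $0\le b\le(u_n\cdot d_i)_+$, and
\[
\|\rho_nu_n-bd_i\|^2\le\rho_n^2-2\rho_nb^2+b^2\le1 .
\]
The last inequality holds at $\rho_n=0$ and $\rho_n=1$, and hence in between by convexity. Pursuer $i$ rests at its starting point $q_i^0$ during the first step. On receiving $e_n$, $n\ge1$, it moves at constant velocity from $q_i^{n-1}$ to $q_i^n$, which we have just shown to be admissible.

For every $n$, some $h$ consecutive indices have $u_n\cdot d_i\ge\alpha/2$. Unless all of them already have $r_i^n=0$, one of these numbers either becomes zero or decreases by at least $\alpha\eta/2$. Hence there is $n\le\ell+4\ell R/(\alpha\eta)$ for which $h$ consecutive indices have $r_i^n=0$. One step later these pursuers are at $e_n+w_i$, and $\|e_{n+1}-e_n\|\le\eta$. \qed
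\end{pf}

The team cannot choose the block. We therefore need offsets for which every block surrounds the evader.

\begin{lemma}[Alternating Offsets]\label{lem:offsets}
Let $j\ge1$ and $\ell\ge4j+2$. There are unit vectors $g_i$, indexed modulo $\ell$, and $\beta\in(0,1]$ such that, for every unit vector $u$, any $2j+1$ consecutive indices include at least $j$ with $u\cdot g_i\ge\beta$.
\end{lemma}
\begin{pf}
Take $\gamma=\pi/\ell$ for odd $\ell$ and $\gamma=2\pi/\ell$ for even $\ell$, and let
\[
g_i=(-1)^i(\cos i\gamma,\ \sin i\gamma).
\]
Then $g_{i+\ell}=g_i$ and $2j\gamma<\pi$. On an interval of length $2j\gamma$, the function $\theta\mapsto u\cdot(\cos\theta,\sin\theta)$ has at most one zero, and it changes sign there.

Consider $2j+1$ consecutive numbers $u\cdot g_i$. If none vanishes, they split into at most two strings of alternating sign. Exactly one string has odd length, so at least $j$ terms are positive. If one vanishes, the remaining $2j$ terms alternate in sign, and $j$ of them are positive. The $j$-th largest term is thus a positive continuous function of $u$. Compactness gives a bound $\beta$ common to all $\ell$ blocks. \qed
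\end{pf}

\subsection{Counting the Samples}
Iterating the two lemmas gives the following guarantee.

\begin{theorem}[Capture by Nested Rings]\label{thm:upper}
Let the initial configuration be generic with depth $h\ge1$. For all $\nu\in[1/2,1]$ and $0<\epsilon\le D$, there is a policy with constant velocities between samples that captures the evader with at most $CF_m(\nu,\epsilon)$ samples and in time at most $CD$.
\end{theorem}
\begin{pf}
Let $\lambda>0$ be small. Suppose that some pursuers form an $(h',\alpha)$-ring of size $R$ with $h'\ge3$. Put $j=\lfloor(h'-1)/2\rfloor$, take $g_i$ and $\beta$ from Lemma~\ref{lem:offsets}, and apply Lemma~\ref{lem:approach} with
\[
w_i=\tfrac12\lambda R\,g_i,\qquad \eta=\tfrac18\beta\lambda R .
\]
This is allowed if $\lambda\le2\alpha^2/3$. Keep $2j+1$ consecutive pursuers that arrive, and let the others stop. The new relative positions satisfy $\frac38\lambda R\le\|x_i\|\le\frac58\lambda R$, and $u\cdot g_i\ge\beta$ implies $u\cdot x_i\ge\frac38\beta\lambda R$. They therefore form a $(j,\beta/4)$-ring of size $\lambda R$.

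Since $j+1=\lfloor(h'+1)/2\rfloor$, we can carry out $m-1$ such stages, ending with a ring of size $\lambda^{m-1}D$ and depth parameter $1$ or $2$. A final stage with $w_i=0$ and $\eta=\lambda^mD$ brings one pursuer within $\lambda^mD$ of the evader. All the numbers $\alpha$ and $\beta$ depend only on the initial configuration. So there is a constant $\lambda_0\in(0,1]$ such that, for every $\lambda\le\lambda_0$, the $m$ stages take at most $C/\lambda$ steps and time $CD$.

Let $x=(D/\epsilon)^{1/m}$ and choose $\lambda=\lambda_0\max\{\delta,1/x\}$. If $\delta x\le1$, then $\lambda^mD\le\epsilon$ and capture has occurred within $Cx$ steps. This suffices, because $F_m\ge x\log2$ in this range.

If $\delta x>1$, we have used at most $C/\delta$ steps, and one pursuer is within $\delta^mD$ of the evader. It now runs repeatedly to the last observed position and samples on arrival. Each such step multiplies the separation by at most $\nu$. Capture takes at most $1+m\delta^{-1}\log(\delta x)$ further steps and further time $\delta^{m-1}D\le D$. The total number of steps is again at most $CF_m$. \qed
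\end{pf}

\section{Lower Bound on the Number of Samples}\label{se:lower}
Fix any policy. We build an evader path one step at a time. As the policy is deterministic, the duration of the current step and the pursuers' paths during it are determined by the part already built, and we may use them in extending the path. The constants $C_0$, $C_1$, $C_2$ and $n_0$ below depend only on $k$, and we set
\[
\kappa=\frac1{8k^2},\qquad K=\frac2\kappa,\qquad \chi=\frac13\Big(1-\cos\frac{\pi}{2k}\Big).
\]

\subsection{Two Evasive Maneuvers}
The first maneuver takes the evader away from all pursuers by a fixed fraction of the time available. It is derived in Appendix~\ref{app:straight}.

\begin{lemma}[Straight Moves]\label{lem:straight}
There is $C_0\ge4$ with the following property. Suppose that every pursuer is at distance at least $C_0\epsilon$ from the evader, and that their paths are given for a duration $\tau\in(0,\infty]$. Then the evader can avoid capture for this duration. If $\tau<\infty$, it can also achieve any one of the following at the end:
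\begin{itemize}
\item[(i)] the configuration is $\kappa\tau$-clear;
\item[(ii)] $|v^\perp\cdot(p_i-e)|\ge\kappa\tau$ for all $i$, where $v$ is a prescribed unit vector;
\item[(iii)] it can avoid capture forever, provided that $\nu=1$ and all pursuers started within distance $\chi\tau$ of it.
\end{itemize}
\end{lemma}

The second maneuver takes the evader past the pursuers in a prescribed direction $v$. Compared with a straight run at unit speed, it loses on average a distance of order $a$ per step, even if the steps are far longer than $a$. It is derived in Appendix~\ref{app:run}.

\begin{lemma}[Long Runs]\label{lem:run}
There is $C_1$ with the following property. Fix a starting time $s$, a unit vector $v$, an integer $n\ge1$ and numbers $a,T$ with
\[
a\ge C_1\epsilon,\qquad a\le T\le2^na,\qquad \delta T\le a .
\]
Suppose that after time $s$ the evader is presented with at most $n$ successive time windows, each of length at most $T$. At the start of each window it learns the end of that window and the pursuers' paths during it, and
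\begin{equation}\label{eq:lateral}
|v^\perp\cdot(p_i-e)|\ge a\quad\text{for all }i .
\end{equation}
There is a rule that controls the evader from the start of each window until less than $a/\kappa^2$ of it remains. As long as the total time since $s$ spent outside the control of the rule is at most $na$, and however the evader moves in that time:
\begin{itemize}
\item[(i)] no capture occurs while the rule is in control, and~\eqref{eq:lateral} holds whenever it gives up control;
\item[(ii)] $v\cdot(e(t)-e(s))\ge t-s-C_1na$ at every time $t$.
\end{itemize}
\end{lemma}

\subsection{Keeping a Lead on Every Scale}
Call $v\cdot(e-p_i)$ the evader's \emph{lead} over pursuer $i$ in the direction $v$. A surrounded evader cannot lead all pursuers in one direction. It will instead split them into groups, with a separate direction and a separate scale for each group.

An \emph{$m$-ladder with leads $a_0,\dots,a_m$} is a partition of the pursuers into possibly empty sets $S_0,\dots,S_m$, together with unit vectors $v_0,\dots,v_m$, such that for $0\le j\le m$
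\begin{align}
v_j\cdot(e-p_i)&\ge a_j\quad\text{for all }i\in S_j,\label{eq:lead}\\
|S_{j+1}\cup\dots\cup S_m|&\le2^{m-j+1}-2 .\label{eq:sizes}
\end{align}
Ladders are built by halving.

\begin{lemma}[Halving]\label{lem:halving}
Let the configuration be $r$-clear, with $r>0$.
\begin{itemize}
\item[(i)] If a set $S$ of pursuers lies in a closed half-plane whose boundary passes through $e$, then in some direction the evader has lead at least $r$ over all of $S$.
\item[(ii)] For $l\ge1$, every set of at most $2^{l+1}-2$ pursuers has a subset $S$ as in (i) that omits at most $2^l-2$ of them.
\end{itemize}
\end{lemma}
\begin{pf}
Empty sets are trivial. In (i), the evader is not interior to the convex hull of $S$, whose boundary is covered by segments joining pursuers. Its distance to the hull is therefore at least $r$. Take the direction from the nearest point of the hull to $e$. For (ii), draw a line through $e$ and one member of the set, and omit the members in the less populated open half-plane. There are at most $\lfloor(2^{l+1}-3)/2\rfloor=2^l-2$ of them. \qed
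\end{pf}

Suppose that $S_0,\dots,S_j$ are given and leave at most $2^{m-j+1}-2$ pursuers. In an $r$-clear configuration, $m-j$ applications of the lemma then produce sets $S_{j+1},\dots,S_m$ that satisfy~\eqref{eq:sizes}, and directions in which the leads over them are at least $r$. We call this \emph{rebuilding after level $j$}. If $m=m_k$, then $k\le2^{m+2}-2$, so we may also take $j=-1$ and rebuild the whole ladder.

The pursuers now face a dilemma. Short steps take little from the large leads, while a long step lets the evader become clear on a large scale and rebuild all the small leads. In the next proposition $m$ denotes any positive integer.

\begin{proposition}[Surviving $n$ Steps]\label{prop:block}
There are $C_2$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda=1/(C_2n)$ and $a_j=\lambda^jR$, and assume
\[
K\delta\le\lambda,\qquad a_m\ge C_2\epsilon .
\]
Suppose that at a sampling time there is an $m$-ladder with leads $a_0,\dots,a_m$, and that either
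\begin{itemize}
\item[(a)] $m=m_k$, or
\item[(b)] $\nu=1$ and all pursuers are within $2^nR$ of the evader.
\end{itemize}
Then the evader can either avoid capture forever, or survive the next $n$ steps and end with an $m$-ladder with leads $a_0/2,\dots,a_m/2$.
\end{proposition}
\begin{pf}
Let $A=\lceil3/\kappa^2+\log_2(12/\chi)\rceil$ and $C_2=2\max\{C_0,AC_1\}$. Choose $n_0\ge1$ so that $2^n\ge KC_2n$ for all $n\ge n_0$. We show by induction over the steps that there is a ladder with leads $a_j/2$ at every sampling time. In particular, every step starts with all pursuers at distance at least $a_m/2\ge C_0\epsilon$, so Lemma~\ref{lem:straight} applies. An infinite step is then survived forever, and we may assume that all steps are finite.

\emph{Very long steps.} In case (a), say that a step of duration $\tau\ge Ka_0$ has level $-1$. The evader uses Lemma~\ref{lem:straight}(i), ends $a_0$-clear, and rebuilds the whole ladder. All other steps are shorter than $T_0:=Ka_0$.

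In case (b), let $\rho$ be the distance to the farthest pursuer at the start of a step. If $\tau\ge\rho/\chi$, the evader escapes by Lemma~\ref{lem:straight}(iii). Otherwise the next value of $\rho$ is at most $\rho+2\tau\le3\rho/\chi$. So, unless the evader escapes, all $n$ steps are shorter than $T_0:=(6/\chi)^nR$.

\emph{The remaining steps.} Put $T_j=Ka_j$ for $1\le j\le m$. A step has level $j\in\{0,\dots,m-1\}$ if $T_{j+1}\le\tau<T_j$, and level $m$ if $\tau<T_m$. A \emph{$j$-epoch} is a maximal sequence of consecutive steps, among our $n$ steps, whose levels are at least $j$.

In a step of level $m$, the evader runs in direction $v_m$ at speed $\nu$. In a step of level $0\le j<m$, it sets $a=a_{j+1}$ and acts as follows.
\begin{itemize}
\item[1.] For a time $a/\kappa$ it uses Lemma~\ref{lem:straight}(ii) with $v=v_j$. This establishes~\eqref{eq:lateral}.
\item[2.] It follows the rule of Lemma~\ref{lem:run} in the window that ends $a/\kappa$ before the end of the step. The window is well defined because $\tau\ge2a/\kappa$.
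\item[3.] For the remaining time, which lies between $a/\kappa$ and $a/\kappa+a/\kappa^2$, it uses Lemma~\ref{lem:straight}(i). This is possible by~\eqref{eq:lateral}. It ends $a$-clear and rebuilds after level $j$.
\end{itemize}
One instance of Lemma~\ref{lem:run} serves all the level-$j$ steps of a $j$-epoch. Its starting time is that of the epoch, and its parameters are $v_j$, $a_{j+1}$, $T_j$, and $An$ in place of $n$. Its hypotheses hold, since $a_{j+1}\ge C_1\epsilon$, $\delta T_j\le a_{j+1}$ and
\[
1\le T_j/a_{j+1}\le(6/\chi)^nKC_2n\le(12/\chi)^n\le2^{An}.
\]
Moreover, each step of the epoch spends at most $3a_{j+1}/\kappa^2$ outside the control of this instance. For level $j$ this is clear from the description, and a step of greater level lasts less than $2a_{j+1}/\kappa$ altogether.

\emph{The leads.} Let $0\le j\le m$. The set $S_j$ and the direction $v_j$ do not change during a $j$-epoch. Initially, and after every step of level less than $j$, the leads over $S_j$ are at least $a_j$. For $j<m$, Lemma~\ref{lem:run}(ii) and the pursuers' speed bound show that during the epoch these leads decrease by at most
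\[
C_1An\,a_{j+1}\le a_j/2 .
\]
During an $m$-epoch the leads over $S_m$ decrease by at most $n\delta Ka_m\le n\lambda a_m\le a_m/2$. This proves the induction claim.

Finally, Lemmas~\ref{lem:straight} and~\ref{lem:run}(i) exclude capture in steps of level less than $m$. A step of level $m$ belongs to a $j$-epoch for every $j$, so throughout that step all pursuers are at distance at least $a_m/2>\epsilon$. \qed
\end{pf}

\subsection{The Optimal Number of Samples}
We can now prove the main result.

\begin{theorem}[Equal Speeds]\label{thm:equal}
Let the initial configuration be generic with depth $h\ge1$, and let $m=\lfloor\log_2(h+1)\rfloor$. Then, for all $0<\epsilon\le\epsilon_0$,
\[
c\,(D/\epsilon)^{1/m}\le N(1,\epsilon)\le C\,(D/\epsilon)^{1/m}.
\]
\end{theorem}
\begin{pf}
The upper bound is Theorem~\ref{thm:upper}. Let the initial configuration be $R$-clear. By the definition of depth, some closed half-plane bounded by a line through the evader contains all but $h\le2^{m+1}-2$ pursuers. Let $S_0$ consist of the pursuers in it, take $v_0$ from Lemma~\ref{lem:halving}(i), and rebuild after level $0$. This gives an $m$-ladder with all leads at least $R$. Put
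\begin{equation}\label{eq:neps}
n_\epsilon=\Big\lfloor\frac1{C_2}\Big(\frac{R}{C_2\epsilon}\Big)^{1/m}\Big\rfloor .
\end{equation}
For small $\epsilon$ we have $n_\epsilon\ge n_0$ and $D\le2^{n_\epsilon}R$. Proposition~\ref{prop:block}(b) applies with $n=n_\epsilon$ and gives $N(1,\epsilon)>n_\epsilon$. \qed
\end{pf}

Table~\ref{table:orders} lists the best orders for small teams. The theorem also tells us exactly when adaptive sampling times improve the order.

\begin{table}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Pursuers $k$ & Largest depth & Samples\\ \hline
$3$--$6$ & $1$--$2$ & $D/\epsilon$\\ \hline
$7$--$14$ & $3$--$6$ & $(D/\epsilon)^{1/2}$\\ \hline
$15$--$30$ & $7$--$14$ & $(D/\epsilon)^{1/3}$\\ \hline
$31$--$62$ & $15$--$30$ & $(D/\epsilon)^{1/4}$\\ \hline
\end{tabular}
\caption{Order of $N(1,\epsilon)$ for the best generic placement of $k$ pursuers.}
\label{table:orders}
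\end{center}
\end{table}

\begin{corollary}[Periodic Sampling]\label{cor:periodic}
Let the initial configuration be generic with depth $h\ge1$. For $\nu\in[1/2,1]$ and $0<\epsilon\le\epsilon_0$, the best policy with a constant finite sampling period uses between $cD/\epsilon$ and $CD/\epsilon$ samples. Hence, for $\nu=1$, self-triggering gains an unbounded factor as $\epsilon\to0$ if and only if $h\ge3$.
\end{corollary}
\begin{pf}
Lemma~\ref{lem:approach} with $w_i=0$ and $\eta=\epsilon$ gives the upper bound. If the period is at least $C_0\epsilon/\kappa$, the evader can repeat Lemma~\ref{lem:straight}(i) forever. Otherwise even a stationary evader survives $cD/\epsilon$ steps. The last claim follows because $m\ge2$ exactly when $h\ge3$. \qed
\end{pf}

\section{Allowing a Slower Evader}\label{se:slower}
Against a slower evader, the pursuers can wear down the leads without sampling quickly. Proposition~\ref{prop:block}(a) shows that they still need order $1/\delta$ steps to halve them. Repeating the proposition gives a lower bound that is uniform in the speed.

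\begin{theorem}[Uniform Bounds]\label{thm:uniform}
Let the initial configuration be generic with depth $h\ge1$, and let $m$ and $m_k$ be as in~\eqref{eq:m}. For all $\nu\in[1/2,1]$ and $0<\epsilon\le\epsilon_0$,
\[
c\,F_{m_k}(\nu,\epsilon)\le N(\nu,\epsilon)\le C\,F_m(\nu,\epsilon).
\]
In particular, if $m=m_k$ and $\nu<1$, then $N(\nu,\epsilon)$ has order
\[
\frac1{1-\nu}\log\Big(1+(1-\nu)(D/\epsilon)^{1/m}\Big),
\]
uniformly in $\nu$ and $\epsilon$.
\end{theorem}
\begin{pf}
Only the lower bound remains. Let the initial configuration be $R$-clear. By Lemma~\ref{lem:halving} it has an $m_k$-ladder with all leads at least $R$. Define $n_\epsilon$ by~\eqref{eq:neps} with $m_k$ in place of $m$. For small $\epsilon$, this number is at least $n_0$ and has the order of $x=(D/\epsilon)^{1/m_k}$. Let $n_\delta=\lfloor1/(KC_2\delta)\rfloor$, with $n_\delta=\infty$ if $\delta=0$.

Suppose first that $n_\delta\ge n_0$. Take $n=\min\{n_\delta,n_\epsilon\}$ and $\lambda=1/(C_2n)$. Then $K\delta\le\lambda$ and
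\[
\frac{\lambda^{m_k}R}{C_2\epsilon}\ge\Big(\frac{n_\epsilon}{n}\Big)^{m_k}\ge\frac{n_\epsilon}{n}.
\]
We may therefore apply Proposition~\ref{prop:block}(a) successively with $2^{-l}R$ in place of $R$, for $0\le l\le\lfloor\log_2(n_\epsilon/n)\rfloor$. This yields
\[
N(\nu,\epsilon)>n\big(1+\lfloor\log_2(n_\epsilon/n)\rfloor\big).
\]
If $n=n_\epsilon$, the right side is at least $cx\ge cF_{m_k}$. If $n=n_\delta$, then $n$ has order $1/\delta$ and $n_\epsilon/n\ge1$ has order $\delta x$. The right side is again at least $cF_{m_k}$.

Suppose now that $n_\delta<n_0$. Then $\delta$ is bounded below by a constant, so $F_{m_k}\le C\log(D/\epsilon)$. Let the nearest pursuer be at distance $r\ge C_0\epsilon$ at a sampling time. The evader stands still if the step lasts at most $r/2$, and uses Lemma~\ref{lem:straight}(i) otherwise. It survives and ends at distance at least $\kappa r/2$ from every pursuer. Thus it survives $c\log(D/\epsilon)$ steps. \qed
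\end{pf}

\begin{remark}[Speed or Cooperation]
{\rm For $m=m_k$, the transition occurs when $1-\nu$ has order $(\epsilon/D)^{1/m}$. A smaller speed advantage changes the number of samples by at most a constant factor. With a larger one, it is optimal up to a constant factor to cooperate down to a distance of order $(1-\nu)^mD$ and let a single pursuer finish.}\oprocend
\end{remark}

\section{Conclusions}\label{se:conclusions}
For equally fast agents in a generic planar encirclement, the half-space depth of the evader determines the order of the number of samples needed for guaranteed capture. Doubling $h+1$ changes the exponent from $1/m$ to $1/(m+1)$. A sequence of nested rings attains this order in bounded time, and neither memory, curved search paths nor additional time can improve it. When $m=m_k$, the same construction is optimal up to constants for all speed ratios in $[1/2,1]$.

Our bounds do not match uniformly in $\nu<1$ when $m<m_k$. In that case the pursuers may spend their speed advantage on improving the depth. We have also not treated nongeneric initial configurations, randomized policies that may fail with small probability, measurement errors, or higher dimensions.

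\appendix
\section{Derivation of the Straight Moves}\label{app:straight}
Both maneuvers rest on the fact that a prescribed pursuer path intercepts only a small set of constant velocities.

\begin{lemma}[Intercepted Velocities]\label{lem:area}
Let $0<s_0\le s_1$ and $\eta>0$, and let $q:[s_0,s_1]\to\real^2$ be a continuous curve of length at most $\Lambda$. The set of $u$ with $\|u\|\le5$ such that $\|tu-q(t)\|\le\eta$ for some $t\in[s_0,s_1]$ has area at most
\[
4\pi\eta\,(\eta+\Lambda+5s_1)/s_0^2 .
\]
\end{lemma}
\begin{pf}
Split $[s_0,s_1]$ into at most $1+(\Lambda+5s_1)/\eta$ intervals, on each of which the arc length of $q$ plus five times the duration is at most $\eta$. If $\|tu-q(t)\|\le\eta$ somewhere in the interval starting at $s$, then $\|su-q(s)\|\le2\eta$. Each interval thus accounts for a disc of radius at most $2\eta/s_0$. \qed
\end{pf}

\paragraph*{Proof of Lemma~\ref{lem:straight}:} Let the evader start at the origin at time $0$, with constant velocity $u$, $\|u\|\le1$. Capture is impossible before time $C_0\epsilon/4$. Apply Lemma~\ref{lem:area} with $\eta=\epsilon$ on the intervals $[t,2t]$, truncated at $\tau$, where $t=2^lC_0\epsilon/4$ and $l\ge0$. On each interval, each pursuer excludes velocities of area at most $48\pi\epsilon/t$. The total excluded area is at most $384\pi k/C_0$. Choose $C_0$ so that this is less than $\chi$, and note that $\chi<1/4$.

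The disc $\|u\|\le1/2$ consists of admissible velocities and has area $\pi/4$, which proves the first claim. Requiring $\tau u$ to be at distance at least $\kappa\tau$ from a given line removes area at most $2\kappa$ from this disc. For (i), choose a line through the final positions of each pair of pursuers. For (ii), choose the line parallel to $v$ through each final position. In either case the additional area removed is at most $2\kappa k^2=1/4$, so a suitable $u$ remains.

For (iii), consider the unit vectors $\omega$ that make an angle of at least $\pi/(2k)$ with every nonzero $p_i(\tau)$. They have total angular measure at least $\pi$. The velocities $\rho\omega$ with $1-\chi\le\rho\le1$ therefore have area greater than $\chi$, and one of them avoids capture. For its direction $\omega$ and every $i$,
\[
\omega\cdot p_i(\tau)\le(1+\chi)(1-3\chi)\tau\le(1-2\chi)\tau .
\]
The evader thus ends with lead at least $\chi\tau\ge C_0\epsilon$ over all pursuers. It keeps this lead forever by running along $\omega$ at unit speed. \qed

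\section{Derivation of the Long Runs}\label{app:run}
We prove Lemma~\ref{lem:run}. The evader moves in straight pieces. In a piece of duration $\sigma$ it gives up a distance of order $a$ along $v$, which allows a sideways displacement of order $\sqrt{a\sigma}$. Larger sideways separations in turn allow longer pieces. A single window may need many pieces, but we show that all the windows together need only $O(n)$.

\paragraph*{Coordinates and constants:} Assume $s=0$ and $e(0)=0$. Define sideways coordinates and \emph{lags} by
\begin{align*}
y_i&=v^\perp\cdot p_i, & z_i&=t-v\cdot p_i,\\
Y&=v^\perp\cdot e, & Z&=t-v\cdot e .
\end{align*}
All lags are nondecreasing, with derivative at most $2$, and $Z(0)=0$. The pursuers' speed bound gives
\begin{equation}\label{eq:energy}
\dot y_i^2\le1-(1-\dot z_i)^2\le2\dot z_i .
\end{equation}

Choose $M\ge2k/\kappa^2$ so large that, with $Q=1+(1+\sqrt{2M})/\kappa$,
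\begin{equation}\label{eq:M}
12k(1+\log_2Q)\le M/2 .
\end{equation}
Then choose $B\ge2M$ with
\begin{equation}\label{eq:B}
4k+22+4\log_2Q\le B/2 ,
\end{equation}
and put $b=Bna$. The constant $C_1\ge B$ is fixed below. We will prove $Z\le b$, which is claim (ii).

Call pursuer $i$ \emph{active} while $-b\le z_i\le2b$. Each pursuer is active on a single, possibly empty, time interval. Let $\bar z_i$ be $z_i$ clipped to $[-b,2b]$, and put
\begin{align*}
E&=\textstyle\sum_i\bar z_i,\\
W&=\min\big(\{T\}\cup\{|y_i-Y| : i\text{ active}\}\big).
\end{align*}
The function $E$ is nondecreasing, has derivative at most $2k$, and increases by at most $3kb$ in total.

\paragraph*{One piece:} Suppose that at a time $t_*$ at least $a/\kappa^2$ of the current window remains, that~\eqref{eq:lateral} holds, and that $Z(t_*)\le b$. Then $W(t_*)\ge a$. The duration $\sigma$ of the next piece is the least of
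\begin{itemize}
\item[1.] $4W(t_*)^2/(\kappa^2a)$;
\item[2.] the time left in the window;
\item[3.] the time until $E$ has increased by $Ma$, if this happens within the window.
\end{itemize}
Each of these is at least $a/\kappa^2$, and $\sigma\le T$. Hence $\mu=a/\sigma$ satisfies $\delta\le\mu\le\kappa^2$.

For $u=(u_1,u_2)$ in the square $U=[0,1]\times[3,4]$, consider the motion
\[
\dot Y=u_1\sqrt\mu,\qquad \dot Z=u_2\mu .
\]
It is admissible, because its squared speed is
\[
(1-u_2\mu)^2+u_1^2\mu\le1-2\mu\le1-2\delta\le\nu^2 .
\]
It increases $Z$ by at most $4a$. We claim that some $u\in U$ avoids capture and ends with
\begin{equation}\label{eq:end}
|y_i-Y|\ge\kappa\sqrt{a\sigma}\ge a\quad\text{for all }i .
\end{equation}

Throughout the piece $0\le Z\le b+4a$. A pursuer with $z_i(t_*)<-b$ keeps $z_i\le-b+Ma\le-Ma$, so it cannot capture. Neither can a pursuer whose lag has reached $2b$. It remains to consider a pursuer that is active at $t_*$, for as long as it stays active. For the corresponding $\theta\in[0,1]$, put $t=t_*+\theta\sigma$ and
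\[
q_i(\theta)=\Big(\frac{y_i(t)-Y(t_*)}{\sqrt{a\sigma}},\ \frac{z_i(t)-Z(t_*)}{a}\Big).
\]
In these coordinates the evader is at $\theta u$. As $\sigma\ge a$, capture implies $\|\theta u-q_i(\theta)\|\le\epsilon/a$.

The second coordinate of $q_i$ is monotone and increases by at most $M$. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality, the variation of the first coordinate on $[0,\theta]$ is at most $\sqrt{2M\theta}$. So $q_i$ has length at most $M+\sqrt{2M}$.

By the first bound on $\sigma$, the first coordinate of $q_i(0)$ has absolute value at least $\kappa/2$. For $\theta\le\theta_0:=\kappa^2/(128M)$ we have $\sqrt{2M\theta}+\theta\le\kappa/4$. There is therefore no capture before $\theta_0$ if $\epsilon/a<\kappa/4$. After $\theta_0$, Lemma~\ref{lem:area} with $\eta=\epsilon/a\le1/C_1$ shows that the pursuers together exclude a subset of $U$ of area at most
\[
\frac{4\pi k\,(6+M+\sqrt{2M})}{C_1\theta_0^2}.
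\]
Fix $C_1>\max\{B,4/\kappa\}$ so that this is at most $1/2$. Condition~\eqref{eq:end} excludes further area at most $2\kappa k\le1/4$. Since $U$ has area one, the claim follows.

The rule performs such pieces until less than $a/\kappa^2$ of the window remains. By~\eqref{eq:end}, condition~\eqref{eq:lateral} is preserved. It remains to show that $Z\le b$ is preserved as well.

\paragraph*{Counting the pieces:} Consider the pieces completed up to any given time. Let $P_1$ be the number whose duration is given by the first of the three bounds, and let $P_2$ be the number of the others. At most $n$ pieces end a window, and at most $3kb/(Ma)$ raise $E$ by $Ma$. Thus
\begin{equation}\label{eq:P2}
P_2\le n(1+3kB/M).
\end{equation}

To bound $P_1$, follow the values of $W$ at the successive endpoints of pieces. They lie in $[a,T]$, so $\log_2W$ ranges over an interval of length at most $n$. By~\eqref{eq:end}, a piece of the first kind at least doubles $W$, since $2W(t_*)=\kappa\sqrt{a\sigma}\le T$. There are three ways in which $W$ can decrease from one endpoint to the next.

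First, a new pursuer may become active. This happens at most $k$ times, and each time $\log_2W$ decreases by at most $n$. In the other two cases we assume that every pursuer active at the later endpoint was active at the earlier one.

Second, $W$ may decrease over a piece counted by $P_2$. If a pursuer is active at both endpoints, its sideways separation changes by at most $(1+\sqrt{2M})\sqrt{a\sigma}$ and ends at least $\kappa\sqrt{a\sigma}$. Hence $W$ decreases by a factor of at most $Q$.

Third, $W$ may decrease over a gap of duration $g$ between two pieces. Sideways separations change by at most $2g$ and end at least $a$. Hence $\log_2W$ decreases by at most $\log_2(1+2g/a)\le3g/a$. The gaps have total duration at most $na$, so together they contribute at most $3n$.

Adding these changes gives
\[
P_1\le(k+4)n+P_2\log_2Q .
\]
The lag $Z$ grows by at most $4a$ in each piece, and by at most $2na$ outside the pieces. By~\eqref{eq:P2}, \eqref{eq:M} and~\eqref{eq:B}, at any time not interior to a piece,
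\begin{align*}
\frac{Z}{na}&\le2+\frac{4(P_1+P_2)}{n}\\
&\le4k+18+4(1+\log_2Q)\Big(1+\frac{3kB}{M}\Big)\le B .
\end{align*}
This estimate uses only completed pieces. By induction, $Z\le b$ holds at the start of every new piece, so the construction can always continue. Since $Z$ is nondecreasing, the bound also holds inside the pieces. This proves (i) and (ii). \qed

\end{document}
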